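# A Dichotomy for Noise-Free Polynomial Reconstruction over $\mathbb{F}[2]$

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Khot and Saket showed that fitting a degree $d$ polynomial over $\mathbb{F}[2]$ to labeled points is NP-hard when the labels come from a parity with a little adversarial noise. We ask what happens when there is no noise, and every label equals $F(\ell_1(\mathbf{x}),\dots,\ell_t(\mathbf{x}))$ for a fixed Boolean function $F$ and unknown parities $\ell_i$. We answer this for every $F$ and every $d$. If $F$ is a decision list whose queries have degree at most $d$, then a degree $d$ polynomial with constant advantage can be found in polynomial time. For every other $F$, agreement $\frac12+\delta$ is NP-hard to achieve for any $\delta>0$, even if a single parity also fits a $1-\varepsilon$ fraction of the points.

Thus every function of $2d$ parities is easy, while the majority of $2d+1$ parities is hard. The proof rests on a one-query dictatorship test for low-degree polynomials with perfect completeness and optimal soundness.

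## 1 Introduction

An instance of the polynomial reconstruction problem $\mathrm{PolyRec}(d,n)$ is a multiset of points $\mathbf{x}\in\{0,1\}^n$ with labels $f(\mathbf{x})\in\{0,1\}$. The task is to find a polynomial of degree $d$ over $\mathbb{F}[2]$ that agrees with $f$ on many points. Throughout, "degree $d$" means degree at most $d$, and $d\geq1$ is a constant. Gopalan, Khot and Saket [GKS10] proved that this task is NP-hard even when a linear polynomial has agreement $1-\varepsilon$.

Their promise lets an adversary choose the remaining labels. Yet one of the applications they discuss has no such adversary. To learn a constant-depth circuit with parity gates, one would fit a low-degree polynomial to the *exact* outputs of the circuit. A good fit exists by the work of Razborov and Smolensky [Raz87, Smo87], and its errors are only errors of approximation. Does reconstruction stay hard when a very simple rule explains every label? If so, for which rules?

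We settle this for all rules that depend on a constant number of parities. A function of $t$ parities can be interpolated exactly in degree $t$, so the question is how far below $t$ an efficient algorithm can go.

### 1.1 Related Work.

**Hardness Results:** Håstad [Hås01] proved a gap of $1-\varepsilon$ versus $\frac12+\delta$ for $d=1$. For general $d$, the soundness in [GKS10] is $1-2^{-d}+\delta$. Khot [Kho08] improved it to $\frac12+\delta$ by a different reduction based on Viola's generator [Vio09]; a proof appears in [BGGS16, Theorem B.4]. Song has recently shown that the nearest codeword problem is NP-hard to approximate within $N^{1-\varepsilon}$ at block length $N$ (see [Gao26]). All of these results concern noisy labels. One could try to remove very rare noise by repeating each parity and decoding, but that approach is limited to rules that correct errors.

**Computational Learning:** Decision lists were introduced by Rivest [Riv87]. Our algorithm is an instance of the closure method of Helmbold, Sloan and Warmuth [HSW90]. The main content of our result is that reconstruction is NP-hard whenever this method does not apply.

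**Algebraic Attacks:** The least degree of a decision list for $F$ is a hereditary version of algebraic immunity [MPC04]. Applebaum and Lovett [AL18] use algebraic immunity to analyze algebraic attacks on random local functions. Their lower bounds concern a restricted family of algorithms.

**Restricted Alphabets:** Gowers and Karam [GK22] relate rank and equidistribution for polynomials over $\mathbb{F}[p]$ whose variables lie in a subset of the field, when $p>d$. We compare two different alphabets of vectors in characteristic $2$, by a different argument.

### 1.2 Our Results

Let $\Sigma=\mathbb{F}[2]^t$ and $F:\Sigma\to\{0,1\}$. An instance is *$F$-realizable* if there is a linear map $A:\mathbb{F}[2]^n\to\Sigma$ such that $f(\mathbf{x})=F(A\mathbf{x})$ at every point of the instance.

A *degree $d$ decision list* is a sequence $(q_1,b_1),\dots,(q_L,b_L)$ of degree $d$ polynomials $q_i$ and bits $b_i$, with $q_L=1$. Its value at $y$ is $b_i$ for the first $i$ with $q_i(y)=1$.

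**Theorem 1** *Suppose that $F$ is not a degree $d$ decision list. For all $\varepsilon,\delta>0$, the following two kinds of instances of $\mathrm{PolyRec}(d,n)$ are NP-hard to tell apart:*

1. YES INSTANCE: *The instance is $F$-realizable. In addition, some linear polynomial has agreement at least $1-\varepsilon$.*
2. NO INSTANCE: *No degree $d$ polynomial has agreement more than $\frac12+\delta$.*

**Theorem 2** *Suppose that $F$ is a degree $d$ decision list. Given an $F$-realizable instance, one can find in polynomial time a degree $d$ polynomial with agreement at least $\frac12+2^{-t-2}$.*

The reduction and the algorithm are both deterministic. Theorem 2 is proved in Appendix A. In Appendix B we derive two sharp thresholds, where "easy" and "hard" refer to the conclusions of Theorems 2 and 1.

**Corollary 3**

1. *Every function of at most $2d$ parities is easy in degree $d$. The majority of $2d+1$ parities is hard in degree $d$.*
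2. *The indicator of a union of $s$ subspaces, each defined by $s$ equations, is easy in degree $s$ and hard in every smaller degree.*

A union of subspaces is an OR of ANDs of negated parities. The Razborov–Smolensky method approximates it to any constant accuracy in degree $O(\log s)$. So already for these circuits, the degree at which an approximation can be found is exponentially larger than the degree at which one exists.

Theorem 1 also strengthens Khot's theorem, and it does so through dictatorship testing and folding. The question of reaching optimal soundness by these methods was raised in [GKS10, Section 1.3].

We treat only $\mathbb{F}[2]$, and we do not determine the best achievable agreement in the easy cases.

## 2 Overview of the Reduction

For $U\subseteq\Sigma$, let $\mathrm{cl}(U)$ be the set of common zeros of all degree $d$ polynomials that vanish on $U$. We use the hypothesis on $F$ only through the following observation.

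**Lemma 4** *If $F$ is not a degree $d$ decision list, then there are non-empty sets $U^0\subseteq F^{-1}(0)$ and $U^1\subseteq F^{-1}(1)$ whose union $X$ is contained in both $\mathrm{cl}(U^0)$ and $\mathrm{cl}(U^1)$.*

**Proof:** Build a list greedily. Let $X$ be the set of undecided inputs. Add a query $q$ whenever $\{y\in X:q(y)=1\}$ is non-empty and $F$ is constant on it. The process must stop with $X\neq\emptyset$. Put $U^b=X\cap F^{-1}(b)$. Both sets are non-empty, since otherwise we could add $q=1$. A degree $d$ polynomial that vanishes on $U^b$ vanishes on $X$, since otherwise we could add it. ∎

Our test picks a bit $b$, samples $k$ independent *blocks* from $U^b$, and expects the answer $b$. Applying $F$ to any one block always gives the right answer. The soundness analysis has two parts.

**Decoding along Chains:** Suppose first that the two block distributions have the same support. We show that the expectation of $(-1)^P$ is then governed by the distributions on a bounded set of blocks, which we call a *core*. Cores replace the vertex covers of [GKS10].

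The projection of a core need not be a core, because identifying blocks can make a random-looking polynomial collapse. However, each collapse expresses the polynomial through boundedly many polynomials of lower degree. So only boundedly many collapses matter along a chain of projections, however long the chain is. This lets us combine the folding of [GKS10] with the layered Label Cover of [DGKR05], following the chain argument of Brandts, Wrochna and Živný [BWŽ21].

**Enlarging the Support:** In our test the two supports are disjoint. We bridge them by showing that a degree $d$ polynomial cannot notice when a small random fraction of the blocks is overwritten by a letter of $\mathrm{cl}(U^b)$. The fraction does not depend on $k$, so the change is easy to detect statistically.

The idea is that overwriting can only flip the sign of $\mathbb{E}(-1)^P$, and that the signs caused by disjoint sets of blocks multiply. An XOR lemma then forces the sign to be given by a degree $d$ polynomial in the letter written. This polynomial vanishes on $U^b$, and hence on its closure.

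## 3 Dictatorship Testing with a Common Support

We consider functions of $\mathbf{x}=(x_1,\dots,x_k)\in\Sigma^k$. Polynomials over $\mathbb{F}[2]$ are multilinear in the $tk$ bits. A *random set of density $\rho$* contains each block independently with probability $\rho$. Constants may depend on $d$ and $t$, but never on $k$.

For $\pi:[k]\to[k']$ and $\mathbf{z}\in\Sigma^{k'}$, let $(\mathbf{z}\circ\pi)_a=z_{\pi(a)}$. A *chain* is a sequence of functions $P_1,\dots,P_\ell$ with maps $\pi_i$ such that $P_{i+1}(\mathbf{z})=P_i(\mathbf{z}\circ\pi_i)$. A *thread* is a sequence of blocks $a_{i_0},\dots,a_\ell$, starting at any level $i_0$, with $a_{i+1}=\pi_i(a_i)$.

Fix a non-empty $Y\subseteq\Sigma$ and $\kappa>0$. A product distribution on $Y^k$ is *smooth* if each factor gives each element of $Y$ probability at least $\kappa$.

**Definition 1** *A set $J\subseteq[k]$ is a $\delta$-core of $\phi:\Sigma^k\to\mathbb{C}$ if $|\mathbb{E}_\nu\phi-\mathbb{E}_{\nu'}\phi|\le\delta$ for all smooth $\nu,\nu'$ that have the same factors on $J$.*

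Any superset of a $\delta$-core is a $\delta$-core.

**Theorem 5** *For all $\kappa,\delta>0$ there is a $K$ with the following property. For every chain $P_1,\dots,P_\ell$ of degree $d$ polynomials, of any length, there are at most $K$ threads such that, at each level $i$, the blocks they visit form a $\delta$-core of $(-1)^{P_i}$.*

The proof uses non-classical polynomials. A function $Q$ from an $\mathbb{F}[2]$-vector space to $\mathbb{R}/\mathbb{Z}$ has *degree $r$* if all its $(r+1)$-fold additive derivatives vanish. Its $r$-fold derivative in directions $h_1,\dots,h_r$ then equals $\frac12\Lambda(h_1,\dots,h_r)$ for an $r$-linear form $\Lambda$ over $\mathbb{F}[2]$.

Write $\mathrm{e}(Q)=\exp(2\pi iQ)$ and $\mathrm{bias}(\Lambda)=\mathbb{E}(-1)^\Lambda$. Repeated Cauchy–Schwarz shows that the average of $\mathrm{e}(Q)$ over a coset of a subspace $W$ has absolute value at most $\mathrm{bias}(\Lambda|_{W^r})^{1/2^r}$.

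**Fact 6** (Tao and Ziegler [TZ12, Lemma 1.7 and Theorem 1.20]) *If $Q$ has degree $r$, then $Q-Q(0)$ takes values in $2^{-r}\mathbb{Z}/\mathbb{Z}$. If moreover $r\ge2$ and $\mathrm{bias}(\Lambda)\ge\eta$, then $Q$ is a function of $O_{r,\eta}(1)$ non-classical polynomials of degree $r-1$.*

The next lemma is a variant of the random restriction theorem of Briët and Castro-Silva [BC24].

**Lemma 7** *Let $Y=\Sigma$ and $r\geq2$. There is a $c=c(r,\kappa)>0$ such that $|\mathbb{E}_\nu\,\mathrm{e}(Q)|\le\mathrm{bias}(\Lambda)^c$ for every $Q$ of degree $r$ and every smooth $\nu$.*

**Proof:** We can sample from $\nu$ by choosing a random set $S$ of density $\kappa$, sampling the blocks outside $S$ from suitable distributions, and making those in $S$ uniform. Let $V_S$ be the subspace of vectors supported on $S$. Then
$$|\mathbb{E}_\nu\,\mathrm{e}(Q)|^{2^r}\le\mathbb{E}_S\,\mathrm{bias}(\Lambda|_{V_S^r}).$$

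For subspaces $W_1,\dots,W_r$ and indices $i\ne i'$, we have
$$\mathrm{bias}(\Lambda|_{W_1\times\dots\times W_r})=\mathbb{E}\,2^{-\mathrm{rank}(B)},$$
where $B$ is the bilinear form on $W_i\times W_{i'}$ obtained by fixing the other arguments at random. In particular, shrinking a subspace cannot decrease the bias. We may couple $S$ so that it contains independent random sets $S_1,\dots,S_r$ of density $\kappa/r$. So it suffices to bound the expected bias on $V_{S_1}\times\dots\times V_{S_r}$.

Suppose that $W_i$ is the whole space and $B$ has rank $p$. The matrix of $B$ has $p$ independent rows, and they lie in at least $p/t$ different blocks. After $W_i$ is replaced by $V_{S_i}$, the expectation of $2^{-\mathrm{rank}(B)}$ is therefore at most $(1-\frac{\kappa}{2r})^{p/t}=2^{-c_0p}$, where $0<c_0<1$. By Jensen's inequality, the new expected bias is at most the old bias to the power $c_0$. Treating the $r$ arguments in turn gives the lemma with $c=(c_0/2)^r$. ∎

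**Proof of Theorem 5:** We may assume that $Y=\Sigma$. Indeed, composing each block with a fixed surjection $\Sigma\to Y$ gives a chain of degree $dt$. A smooth distribution lifts, factor by factor, by spreading mass evenly over the fibers. The lift is smooth with parameter $\kappa2^{-t}$.

We prove the statement for the functions $\mathrm{e}(Q_i)$, where $Q_1,\dots,Q_\ell$ is any chain of non-classical polynomials of degree $r$, by induction on $r$. The theorem is the case $Q_i=P_i/2$.

If $r=1$, then $\mathrm{e}(Q_i)$ is a character times a constant of modulus one. Each block on which it depends contributes a factor of absolute value at most $1-2\kappa$ to its expectation. Choose $K$ with $(1-2\kappa)^K\le\delta/2$, and let $i_0$ be the first level at which it depends on at most $K$ blocks. Before $i_0$, or throughout if there is no such level, the empty set is a $\delta$-core. Start a thread at each relevant block of level $i_0$. Every later function depends only on blocks that these threads visit.

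Now let $r\ge2$. Choose $\eta$ with $\eta^c=\delta/2$, and let $i_0$ be the first level at which the form $\Lambda$ has bias at least $\eta$. By Lemma 7, the empty set is a $\delta$-core before $i_0$, or throughout if there is no such level. Fact 6 and Fourier expansion give
$$\mathrm{e}(Q_{i_0})=\sum_{p=1}^{C}\alpha_p\,\mathrm{e}(Q^{(p)}),$$
where $C=C(r,\eta)$, $|\alpha_p|\le1$, and each $Q^{(p)}$ has degree $r-1$. This identity holds at every point, so it survives all later projections. Apply the induction hypothesis with error $\delta/C$ to the chain generated by each $Q^{(p)}$, and take all the resulting threads. ∎

A chain of length one shows that every degree $d$ polynomial has a $\delta$-core of size at most $K$. We record two consequences.

**Lemma 8** *Let $P$ have degree $d$, let $\nu,\nu'$ be smooth, and put $\Delta=|\mathbb{E}_\nu(-1)^P-\mathbb{E}_{\nu'}(-1)^P|$.*

1. *If $\Delta>2\delta$, then any two $\delta$-cores of $(-1)^P$ intersect.*
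2. *If corresponding factors of $\nu$ and $\nu'$ are within statistical distance $\gamma$, then $\Delta\to0$ as $\gamma\to0$, uniformly in $k$ and $P$.*

**Proof:** Let $J$ be a $\delta$-core. Let $\nu''$ agree with $\nu$ on $J$ and with $\nu'$ elsewhere. The expectations under $\nu$ and $\nu''$ differ by at most $\delta$.

If another $\delta$-core is disjoint from $J$, then the expectations under $\nu''$ and $\nu'$ also differ by at most $\delta$. This proves Part 1. For Part 2, take $|J|\le K$. Then $\Delta\le\delta+2K\gamma$, and $\delta$ is arbitrary. ∎

In particular, the Folded Dictatorship Test of [GKS10] can be decoded from acceptance probability $\frac12+\delta$. A folded polynomial is balanced, so one that passes with this probability distinguishes the noise distribution from the uniform distribution. It therefore has bounded cores, any two of which intersect.

## 4 An XOR Lemma for Partial Functions

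Say that $q:X\to\mathbb{F}[2]$, where $X\subseteq\Sigma$, has degree $d$ if it is the restriction of a degree $d$ polynomial.

**Theorem 9** *Suppose that $q:X\to\mathbb{F}[2]$ does not have degree $d$. Then, for uniform $\mathbf{x}\in X^k$,*
$$\max_{\deg P\le d}\left|\mathbb{E}\,(-1)^{P(\mathbf{x})+q(x_1)+\dots+q(x_k)}\right|\longrightarrow0\qquad\text{as }k\to\infty.$$

For $X=\Sigma$ this is due to Viola and Wigderson [VW08], whose proof uses the group structure of the domain. For general $X$ we adapt the Ramsey argument of Alon and Beigel [AB01].

By translating $X$ and adding a constant to $q$, we may assume that $0\in X$ and $q(0)=0$. We view $\mathbf{x}$ as a word over $X$ and put $\chi(\mathbf{x})=\sum_aq(x_a)$.

### 4.1 Order-Invariant Polynomials

Let $\sigma=(S_1,\dots,S_j)$ be a sequence of non-empty subsets of $[t]$. Its *weight* is $|\sigma|=\sum_i|S_i|$. For $y\in\Sigma$, let $y^S$ be the product of the bits of $y$ indexed by $S$. Define
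$$M_\sigma(\mathbf{x})=\sum_{a_1<\dots<a_j}x_{a_1}^{S_1}\cdots x_{a_j}^{S_j},\qquad M_\emptyset=1.$$
These are functions on words of all lengths. Let $\mathcal{F}_p$ be the span of those of weight at most $p$, so that $\mathcal{F}_p=\{0\}$ for $p<0$.

Grouping the terms of a product by the relative order of their indices shows that $\mathcal{F}_p\mathcal{F}_{p'}\subseteq\mathcal{F}_{p+p'}$. For a concatenation of words,
$$M_\sigma(\mathbf{x}\mathbf{y})=\sum_{\sigma=\sigma'\sigma''}M_{\sigma'}(\mathbf{x})M_{\sigma''}(\mathbf{y}).\tag{1}$$

Consider the $\mathbb{F}[2]$-algebra whose basis is the set of sequences of weight at most $d$. The product is concatenation, and heavier sequences are set to zero. Put $g(\mathbf{x})=\sum_{|\sigma|\le d}M_\sigma(\mathbf{x})\,\sigma$. By (1), $g(\mathbf{x}\mathbf{y})=g(\mathbf{x})g(\mathbf{y})$. Each $g(\mathbf{x})$ is $1$ plus a nilpotent element, so the image of $g$ is a finite group $\Gamma$. It is generated by the elements $g(v)$ for $v\in X$, and $g(0)=1$.

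The next proof is an elementary form of a standard argument about primitive elements of Hopf algebras [MM65].

**Lemma 10** *The value $\chi(\mathbf{x})$ is not a function of $g(\mathbf{x})$.*

**Proof:** Let $N_i$ be the set of words $\mathbf{y}$ with $M_\sigma(\mathbf{y})=0$ whenever $0<|\sigma|<i$. Write $\partial_{\mathbf{y}}\phi(\mathbf{x})=\phi(\mathbf{x}\mathbf{y})+\phi(\mathbf{x})$. By (1),
$$\partial_{\mathbf{y}}\mathcal{F}_p\subseteq\mathcal{F}_{p-i}\qquad\text{for }\mathbf{y}\in N_i.\tag{2}$$

Also by (1), the vectors $(M_\sigma(\mathbf{y}))_{|\sigma|=i}$ with $\mathbf{y}\in N_i$ form a linear space. For each $1\le i\le d$, choose a set of these $M_\sigma$ that forms a basis of the dual space, and call them the *coordinates of weight $i$*. For each such coordinate $c$, choose $\mathbf{y}_c\in N_i$ on which $c$ is $1$ and the other coordinates of weight $i$ are $0$. Appending $\mathbf{y}_c$ to a word flips $c$ and preserves all other coordinates of weight at most $i$.

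The coordinates determine $g$. To see this, suppose that $g(\mathbf{x})\ne g(\mathbf{x}')$, and choose $\mathbf{y}$ with $g(\mathbf{x}\mathbf{y})=g(\mathbf{x}')$. Then $\mathbf{y}\in N_i\setminus N_{i+1}$ for some $i\le d$. Some coordinate $c$ of weight $i$ has $c(\mathbf{y})=1$, and so $c(\mathbf{x}')\neq c(\mathbf{x})$.

Let $\Phi$ be a non-zero formal multilinear polynomial in the coordinates. Give a monomial the total weight of its variables, and let $p$ be the largest weight of a monomial of $\Phi$. If $p>0$, let $c$ be a heaviest coordinate occurring in the weight $p$ part, and let $i$ be its weight. Let $\Phi'$ be the formal derivative of that part with respect to $c$. It is non-zero and has weight $p-i$. The rest of $\Phi$ lies in $\mathcal{F}_{p-1}$, so (2) gives
$$\partial_{\mathbf{y}_c}\Phi\in\Phi'+\mathcal{F}_{p-i-1}.\tag{3}$$

We claim that $\Phi\notin\mathcal{F}_{p-1}$ as a function on words. This is clear for $p=0$. For $p>0$, if $\Phi\in\mathcal{F}_{p-1}$, then (2) and (3) give $\Phi'\in\mathcal{F}_{p-i-1}$. So the claim follows by induction on $p$.

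Now suppose that $\chi$ is a function of $g$. Then $\chi$ equals some $\Phi$ as above, and $p>0$ because $q$ is not constant. The function $\partial_{\mathbf{y}_c}\chi$ is constant. If $p>i$, then (3) puts $\Phi'$ in $\mathcal{F}_{p-i-1}$, contrary to the claim. Hence $p=i\le d$ and $\chi\in\mathcal{F}_d$. Restricting to words of length one shows that $q$ has degree $d$, a contradiction. ∎

### 4.2 Reducing to the Order-Invariant Case

The *spread* of a monomial is the number of blocks it involves. The spread of a polynomial is the largest spread of its monomials, and is at most its degree.

**Proof of Theorem 9:** We show by induction on $j$ that
$$\mathbb{E}\left[\psi(g(\mathbf{x}))\,(-1)^{P(\mathbf{x})+\chi(\mathbf{x})}\right]\longrightarrow0\tag{4}$$
uniformly over all $\psi:\Gamma\to[-1,1]$ and all degree $d$ polynomials $P$ of spread at most $j$. The theorem is the case $j=d$, $\psi=1$.

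Let $j=0$. By Lemma 10, the pairs $(g(v),q(v))$ generate all of $\Gamma\times\mathbb{F}[2]$. They include the identity. Hence the random walk $(g(\mathbf{x}),\chi(\mathbf{x}))$ converges to the uniform distribution, which gives (4).

Let $j\ge1$, and take $k'\ll k''\ll k$. By Ramsey's theorem there is a set $I$ of $k''$ blocks such that, for $a_1<\dots<a_j$ in $I$, the coefficient of $x_{a_1}^{S_1}\cdots x_{a_j}^{S_j}$ in $P$ depends only on $(S_1,\dots,S_j)$.

Reveal all blocks outside $I$, and scan $I$ from left to right. Declare its first block *free*. At each later block of $I$, let $w\in\Gamma$ be the value of $g$ on the word strictly between the last free block and this one. If $w=1$, declare the block free; otherwise reveal it. Once $k'$ blocks are free, reveal all remaining ones. The procedure never inspects a free block, so conditioned on its outcome the free blocks are uniform and independent.

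Revealing a block with value $v$ replaces $w$ by $wg(v)u$, where $u$ is determined by the blocks outside $I$. The set $g(X)$ contains $1$ and generates $\Gamma$. So under repeated steps of this form, the set of reachable values of $w$ grows in size until it is all of $\Gamma$. From any position, a new free block therefore appears within $|\Gamma|$ steps with probability at least $|X|^{-|\Gamma|}$. Hence we obtain $k'$ free blocks with probability tending to $1$ as $k''\to\infty$.

Condition on such an outcome, and let $\mathbf{z}\in X^{k'}$ be the word of free blocks. Then $g(\mathbf{x})=u'g(\mathbf{z})u''$ for fixed $u',u''\in\Gamma$, and $\chi(\mathbf{x})$ differs from $\chi(\mathbf{z})$ by a constant. By the choice of $I$, the monomials of spread $j$ in the restricted polynomial add up to a linear combination of functions $M_\sigma(\mathbf{z})$ with $|\sigma|\le d$. This is a function of $g(\mathbf{z})$, and can be absorbed into $\psi$.

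The conditional expectation now has the form (4) with $k'$ blocks and spread at most $j-1$. By induction, it is small when $k'$ is large. ∎

## 5 Dictatorship Testing with Perfect Completeness

### 5.1 Enlarging the Support

Let $\mu$ be a distribution with support $U\subseteq\Sigma$. Let $\mu_{v,\gamma}$ output $v$ with probability $\gamma$, and a sample from $\mu$ otherwise.

**Theorem 11** *For every $v\in\mathrm{cl}(U)$,*
$$\sup_{k,\ \deg P\le d}\left|\mathbb{E}_{\mu_{v,\gamma}^k}(-1)^P-\mathbb{E}_{\mu^k}(-1)^P\right|\longrightarrow0\qquad\text{as }\gamma\to0.$$

The condition on $v$ is necessary. If $q$ has degree $d$, vanishes on $U$ and has $q(v)=1$, then $\sum_aq(x_a)$ detects the change.

Let $\omega_j(\gamma)$ be the supremum of the difference above over all $k$, all degree $d$ polynomials of spread at most $j$, all $v\in\mathrm{cl}(U)$ and all rates up to $\gamma$. Clearly $\omega_0=0$. We show that $\omega_j(\gamma)\to0$ by induction on $j$. As in Viola's argument [Vio09], we multiply two expectations in order to cancel the top terms.

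**Lemma 12** *Let $P,P'$ have degree $d$ and spread at most $j$, and have the same monomials of spread $j$. Let $a,a'$ be the expectations of $(-1)^P,(-1)^{P'}$ under $\mu^k$. Let $T$ be a random set of density $\gamma$, and let $a_T,a'_T$ be these expectations after the blocks in $T$ are set to $v\in\mathrm{cl}(U)$. Then*
$$\mathbb{E}_T\,(a_Ta'_T-aa')^2\le16\sqrt\gamma+6\,\omega_{j-1}(\sqrt\gamma).$$

**Proof:** Put $\rho=\sqrt\gamma$. Suppose that $\phi$ is a function on a product space with $|\phi|\le1$, and that $R$ is a random set of density at most $\rho$. The Efron–Stein decomposition $\phi=\sum_S\phi_S$ gives
$$\mathbb{E}_R\,\mathrm{Var}\big(\mathbb{E}[\phi\mid \mathbf{x}_R]\big)\le\sum_{S\ne\emptyset}\rho^{|S|}\|\phi_S\|_2^2\le\rho.\tag{5}$$

Choose $R$ of density $\rho$, and let $T$ have density $\rho$ inside $R$. For $\mathbf{z}\in\Sigma^R$, let $h(\mathbf{z})$ be the expectation of $(-1)^P$ when the blocks in $R$ equal $\mathbf{z}$ and the others are drawn from $\mu$. Define $h'$ from $P'$ in the same way. Then
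$$h(\mathbf{z})h'(\mathbf{z})=\mathbb{E}_{\mathbf{y},\mathbf{y}'}(-1)^{P(\mathbf{z},\mathbf{y})+P'(\mathbf{z},\mathbf{y}')}.$$
The monomials involving $j$ blocks of $R$ cancel in the exponent. So both $hh'$ and its square are averages of functions $(-1)^{P''}$, where $P''$ has degree $d$ and spread at most $j-1$.

Let $\Psi=(hh'-aa')^2$. Since $\Psi\le2(h-a)^2+2(h'-a')^2$, inequality (5) gives $\mathbb{E}\Psi(\mathbf{z})\le4\rho$ for $\mathbf{z}$ drawn from $\mu^R$. Let $\mathbf{z}^*$ be $\mathbf{z}$ with the blocks in $T$ overwritten by $v$. Given $R$, it has distribution $\mu_{v,\rho}^R$. Expanding the square in $\Psi$, we get
$$\mathbb{E}\,\big(h(\mathbf{z}^*)h'(\mathbf{z}^*)-aa'\big)^2\le4\rho+3\,\omega_{j-1}(\rho).$$

Next condition on $T$. The set $R\setminus T$ is a random subset of the other blocks, of density $(\rho-\gamma)/(1-\gamma)\le\rho$. Applying (5) to the two restricted functions gives
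$$\mathbb{E}\,\big(h(\mathbf{z}^*)h'(\mathbf{z}^*)-a_Ta'_T\big)^2\le4\rho.$$
The last two bounds prove the lemma. ∎

**Proof of Theorem 11:** Assume that $\omega_{j-1}(\gamma)\to0$. Let $P$ have degree $d$ and spread at most $j$, and put $a=\mathbb{E}_{\mu^k}(-1)^P$. Fix $\eta>0$ and an integer $s$. Below, $o(1)$ refers to $\gamma\to0$ and is uniform in $k$ and $P$. For random variables, $Z\approx Z'$ means $\mathbb{E}|Z-Z'|=o(1)$.

Choose disjoint sets $T_1,\dots,T_s$ as follows. Independently, each block joins each $T_i$ with probability $\gamma$, and joins none with probability $1-s\gamma$. For letters of $\mathrm{cl}(U)$, define two expectations of $(-1)^P$, in which all unspecified blocks are drawn from $\mu$:

- $a_i(v)$ is the expectation when $T_i$ is set to $v$.
- $B_i(v_1,\dots,v_i)$ is the expectation when $T_1,\dots,T_i$ are set to $v_1,\dots,v_i$. Thus $B_0=a$.

We must bound $|\mathbb{E}\,a_1(v)-a|$. We claim that
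$$a_i(v)^2\approx a^2,\qquad B_i(v_1,\dots,v_i)\,a_i(v_i)\approx B_{i-1}(v_1,\dots,v_{i-1})\,a.\tag{6}$$

The first relation is Lemma 12 with $P'=P$. For the second, condition on $T_1,\dots,T_{i-1}$. Restrict $P$ on these sets in two ways: by the letters $v_1,\dots,v_{i-1}$, and by an arbitrary assignment $\mathbf{w}$. The two restrictions have the same monomials of spread $j$. For small $\gamma$, the set $T_i$ has density at most $2\gamma$ among the remaining blocks. Apply Lemma 12 to the two restrictions, and then average over $\mathbf{w}$ with blocks drawn from $\mu$. This proves (6).

If $|a|<\eta$, the first relation already gives $|\mathbb{E}\,a_1(v)-a|\le2\eta+o(1)$. So assume that $|a|\ge\eta$. Define $q_i:\mathrm{cl}(U)\to\mathbb{F}[2]$ by letting $q_i(v)=1$ exactly when $a_i(v)/a<0$. The first relation in (6), followed by $s$ applications of the second, gives
$$a_i(v)\approx(-1)^{q_i(v)}a,\qquad B_s(v_1,\dots,v_s)\approx(-1)^{q_1(v_1)+\dots+q_s(v_s)}a.\tag{7}$$

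For fixed sets $T_i$, the function $B_s$ is an average of functions $(-1)^{P''}$ with $P''$ of degree $d$ in $(v_1,\dots,v_s)$. Hence with probability $1-o(1)$, some degree $d$ polynomial has correlation at least $\eta/2$ with $\sum_iq_i(v_i)$ under the uniform distribution on $\mathrm{cl}(U)^s$.

When this happens, consider a function $q$ that does not have degree $d$. Fix all $v_i$ with $q_i\ne q$ so as to preserve the correlation. Theorem 9 then bounds the number of $i$ with $q_i=q$ in terms of $\eta$. There are at most $2^{2^t}$ functions $q$. So all but $s_0(\eta)$ of the $q_i$ have degree $d$, where $s_0(\eta)$ does not depend on $s$. By symmetry,
$$\Pr[q_1\text{ does not have degree }d]\le s_0(\eta)/s+o(1).$$

For $u\in U$, Part 2 of Lemma 8 with $Y=U$ gives $\mathbb{E}\,a_1(u)=a+o(1)$. By (7), it follows that $q_1$ vanishes on $U$ with probability $1-o(1)$. If $q_1$ also has degree $d$, then it vanishes on $\mathrm{cl}(U)$. Using (7) once more,
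$$|\mathbb{E}\,a_1(v)-a|\le2s_0(\eta)/s+o(1).$$

Thus $\limsup_{\gamma\to0}\omega_j(\gamma)\le\max\{2\eta,\,2s_0(\eta)/s\}$. Letting $s\to\infty$ and then $\eta\to0$ completes the induction. ∎

### 5.2 The Test and its Decoding

Take $U^0,U^1,X$ from Lemma 4, and pick $u^b\in U^b$. We may assume that $\varepsilon\in(0,1)$ is rational. Let $\mu^b$ output $u^b$ with probability $1-\varepsilon$, and a uniform element of $U^b$ otherwise. Since $u^0\ne u^1$, there is an affine function $\lambda$ on $\Sigma$ with $\lambda(u^b)=b$.

> **Algorithm 1** DICTATORSHIP TEST FOR $F$:
> 1. Pick a uniform bit $b$, and draw $x_1,\dots,x_k$ independently from $\mu^b$.
> 2. Accept if $P(\mathbf{x})=b$.

For every block $a$, the function $F(x_a)$ passes with probability $1$, and $\lambda(x_a)$ passes with probability at least $1-\varepsilon$. Call a degree $d$ polynomial *good* if it passes with probability at least $\frac12+\delta$.

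**Theorem 13** *There is a constant $K$, and a list $\mathcal{L}(P)$ of at most $K$ blocks for each good $P$, with the following property. Any chain of degree $d$ polynomials with at least $K+1$ good members has good members $P_i,P_{i'}$, with $i<i'$, such that $\pi_{i'-1}\circ\dots\circ\pi_i$ maps some element of $\mathcal{L}(P_i)$ into $\mathcal{L}(P_{i'})$.*

**Proof:** Apply Theorem 11 repeatedly, adding the elements of $X\setminus U^b$ to the support of $\mu^b$ one at a time. This gives a distribution $\tilde\mu^b$ with support $X$ such that replacing $\mu^b$ by $\tilde\mu^b$ in all blocks changes $\mathbb{E}(-1)^P$ by at most $\delta/2$, for every $k$ and every degree $d$ polynomial $P$.

For a good $P$, the expectations under $\mu^0$ and $\mu^1$ differ by at least $4\delta$. So those under $\tilde\mu^0$ and $\tilde\mu^1$ differ by at least $3\delta$. Apply Theorem 5 with $Y=X$ and with $\kappa$ the least probability that either $\tilde\mu^b$ gives to an element of $X$. Let $\mathcal{L}(P)$ be any $\delta$-core of $(-1)^P$ of size at most $K$.

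Given a chain, take the threads supplied by Theorem 5. By Part 1 of Lemma 8, the list of each good member meets one of them. There are at most $K$ threads, so two lists meet the same thread. ∎

## 6 The Reduction from Label Cover

A LABELCOVER instance is a bipartite graph in which each edge $e=(v,u)$ carries a map $\pi_e$ from the labels of $v$ to the labels of $u$. A labeling $l$ satisfies $e$ if $\pi_e(l(v))=l(u)$.

**Fact 14** [ALM+98, AS98, Raz98] *For every $\beta>0$ there are label sets of constant size for which it is NP-hard to distinguish satisfiable instances from those in which no labeling satisfies more than a $\beta$ fraction of the edges.*

Take $K$ from Theorem 13. Put $\ell=\lceil2(K+1)/\delta\rceil$, and choose $\beta<\delta/(2K^2\ell^2)$.

**Layers:** We use the construction of [DGKR05]. A sequence of edges $e_i=(v_i,u_i)$, for $1\le i<\ell$, defines a *path* $w_1,\dots,w_\ell$, where
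$$w_i=(u_1,\dots,u_{i-1},v_i,\dots,v_{\ell-1})$$
is a vertex of layer $i$. A label of $w_i$ is a tuple of labels for its entries. We identify the set of these tuples with $[k_i]$. The map $\pi_i:[k_i]\to[k_{i+1}]$ applies $\pi_{e_i}$ to entry $i$ and leaves the other entries alone. A random path is given by independent uniform edges.

**Folding:** We enforce the projections as in [GKS10]. Let $\mathcal{V}$ be the direct sum of one copy of $\Sigma^{k_i}$ for each vertex of each layer $i$. For every path, every $i<\ell$ and every $\mathbf{z}\in\Sigma^{k_{i+1}}$, form the vector that equals $\mathbf{z}\circ\pi_i$ at $w_i$, equals $\mathbf{z}$ at $w_{i+1}$, and is zero elsewhere. Let $H$ be the span of these vectors.

Choose a basis to identify $\mathcal{V}/H$ with $\mathbb{F}[2]^n$. Let $\iota_w$ be the linear map that places a vector at the vertex $w$ and reduces modulo $H$.

> **Algorithm 2** LABELCOVER TEST:
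> 1. Pick a random path and a uniform $i\in[\ell]$.
> 2. Sample $b$ and $\mathbf{x}\in\Sigma^{k_i}$ as in Algorithm 1.
> 3. Output the point $\iota_{w_i}(\mathbf{x})$ with label $b$.

There are polynomially many paths, and all other random choices have rational probabilities with constant denominators. So the output distribution can be listed as a multiset in polynomial time.

**Theorem 15** *If the LABELCOVER instance is satisfiable, then the output is $F$-realizable, and an affine function has agreement at least $1-\varepsilon$.*

**Proof:** Extend a satisfying labeling $l$ to tuples entry by entry. Define a linear map $\mathcal{V}\to\Sigma$ by adding up, over all vertices $w$, block number $l(w)$ of the component at $w$. Since $\pi_i(l(w_i))=l(w_{i+1})$, this map vanishes on $H$. It therefore induces a linear map $A$ on $\mathcal{V}/H$, with $A\,\iota_w(\mathbf{x})=x_{l(w)}$.

For a point with label $b$, this block lies in $U^b$, so $F$ maps it to $b$. It equals $u^b$ with probability at least $1-\varepsilon$, so $\lambda\circ A$ has the stated agreement. ∎

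**Theorem 16** *If a degree $d$ polynomial $P$ has agreement at least $\frac12+2\delta$, then some labeling satisfies more than a $\beta$ fraction of the edges.*

**Proof:** Put $P_w=P\circ\iota_w$. These polynomials have degree $d$, and by the definition of $H$ they form a chain along every path. By averaging, $P_{w_i}$ is good with probability at least $\delta$ over the path and $i$. So with probability at least $\delta/2$, a random path has at least $\delta\ell/2\ge K+1$ good members.

Give each vertex $w$ with good $P_w$ an independent uniform label from $\mathcal{L}(P_w)$, and label the other vertices arbitrarily. On a path with $K+1$ good members, Theorem 13 supplies levels $i<i'$ for which the label of $w_i$ projects to that of $w_{i'}$ with probability at least $1/K^2$. Hence we can fix a labeling and a pair $i<i'$ for which this happens on at least a $\delta/(2K^2\ell^2)>\beta$ fraction of the paths.

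Now fix all edges other than $e_i$ so that this fraction stays above $\beta$. Then $w_i$ is determined by $v_i$, and $w_{i'}$ is determined by $u_i$. Label $v_i$ and $u_i$ by entry $i$ of the labels of $w_i$ and $w_{i'}$ respectively. This satisfies more than a $\beta$ fraction of the choices of $e_i$. ∎

Two adjustments complete the reduction. If some point receives both labels, then the LABELCOVER instance is unsatisfiable by Theorem 15. In that case we output a fixed NO instance; one exists because a random function on a large enough cube has agreement at most $\frac12+\delta$ with every degree $d$ polynomial. Otherwise we append a coordinate equal to $1$ to every point. This makes the affine function of Theorem 15 linear, and it affects neither realizability nor soundness. Replacing $\delta$ by $\delta/2$ proves Theorem 1.

## A The Algorithm for Decision Lists

**Proof of Theorem 2:** Let $(q_1,b_1),\dots,(q_L,b_L)$ compute $F$. Delete the rules that decide no input, and replace the last remaining query by $1$. We may thus assume that $L\le2^t$.

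Let $Z$ be the multiset of the $m$ input points, and let $Z^b$ consist of those with label $b$. Taking degree $d$ closures in $\mathbb{F}[2]^n$, compute by linear algebra
$$S_0=Z,\qquad S_i=Z\cap\mathrm{cl}\big(S_{i-1}\cap Z^{1-b_i}\big).$$
These sets are nested, and $S_{i-1}\setminus S_i\subseteq Z^{b_i}$.

We claim that $q_1\circ A,\dots,q_i\circ A$ vanish on $S_i$. By induction, no earlier rule applies to a point of $S_{i-1}$. If such a point has label $1-b_i$, then rule $i$ does not apply either. So the degree $d$ polynomial $q_i\circ A$ vanishes on $S_{i-1}\cap Z^{1-b_i}$, and hence on $S_i$. This proves the claim. Since $q_L=1$, we get $S_L=\emptyset$.

Let $D(S)=|S\cap Z^0|-|S\cap Z^1|$. Some set $S_{i-1}\setminus S_i$ has at least $m/L$ points, all with the same label. So one of $S_{i-1},S_i$, call it $S$, has $|D(S)|\ge m/(2L)$.

Let $P$ be the majority label on $S$ plus a uniformly random degree $d$ polynomial that vanishes on $S$. Since $S=Z\cap\mathrm{cl}(S)$, the value of $P$ at each other point of $Z$ is uniform. The expected agreement is therefore
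$$\frac12+\frac{|D(S)|}{2m}\ \ge\ \frac12+\frac1{4L}\ \ge\ \frac12+2^{-t-2}.$$
To achieve this deterministically, take a basis of the polynomials vanishing on $S$ and fix the coefficients by the method of conditional expectations. ∎

## B Two Sharp Thresholds

We use the standard fact that every function on a Hamming ball of radius $d$ in $\Sigma$ extends to a unique degree $d$ polynomial.

**Proof of Corollary 3:** Suppose that both $F^{-1}(0)$ and $F^{-1}(1)$ contain a ball of radius $d$. The first non-zero query of a decision list for $F$ must vanish on one of these sets, and so has degree more than $d$. Hence $F$ is not a degree $d$ decision list. This applies to the majority of $2d+1$ bits.

Now let $t\le2d$, and suppose that $F$ is not a degree $d$ decision list. Take $X$ from Lemma 4, and choose $b$ with $|U^b|\le|X|/2$. A degree $d$ function on $X$ is determined by its values on $U^b$, so these functions form a space of dimension at most $|X|/2$. But a ball of radius $d$ contains more than half of $\Sigma$, so some such ball contains more than half of $X$. Every function on that part of $X$ has degree $d$, a contradiction. This proves Part 1.

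For Part 2, let $F$ take an $s\times s$ matrix and output $1$ if some row is zero. The set $F^{-1}(1)$ contains the ball of radius $s-1$ about the zero matrix. The set $F^{-1}(0)$ contains the ball of radius $s-1$ about the all-ones matrix. So $F$ is not a decision list of degree less than $s$. For a list of degree $s$, query every product of one entry from each row, output $0$ if any of them is $1$, and output $1$ otherwise. ∎
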